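# Second-order accurate bootstrap inference for a finite population total without non-lattice conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The second-order theory of the survey bootstrap rests on non-lattice conditions, which exclude counts and proportions under equal-probability sampling. We show that accurate coverage does not need them. Under Poisson sampling and simple random sampling, the bootstrap of Wang, Kim and Peng has one-sided coverage error $o(n^{-1/2})$ for lattice and non-lattice populations alike, provided $N^{1/2}\log N\le n=o(N)$ and $o(n)$ replicates are used. Adding a small normal variable to each replicate removes the restriction on $n$ and covers probability-proportional-to-size sampling as well. The error is then $O(n^{-1})$ under four moments with at most $n^{1-\epsilon}$ replicates. For non-lattice populations we reduce the eight moments assumed earlier to three and find the optimal rates. Two examples show that the moment rates and the order of the number of replicates are sharp.

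## 1 Introduction

The bootstrap-$t$ method corrects the Wald confidence limit for skewness. For independent data from a smooth law with enough moments, its one-sided coverage error is $O(n^{-1})$, uniformly in the number of replicates (Hall, 1986). Bloznelis and Putter (2002) proved second-order correctness for non-lattice laws with three moments. Das (2026) obtained Edgeworth remainders $O(n^{1-p/2})$ for self-normalized sums of identically distributed vectors with $3<p\le4$ moments, together with bootstrap coverage rates, under Cramér conditions.

For finite populations, Babu and Singh (1985) and Bloznelis and Götze (2002) gave expansions under simple random sampling (SRS). Wang, Kim and Peng (2019), abbreviated WKP, introduced a bootstrap that regenerates the population for every replicate. They stated expansions with remainder $o_p(n^{-1/2})$ under Poisson sampling, SRS and probability-proportional-to-size (PPS) sampling, assuming eight moments and non-lattice conditions. Wang, Peng and Kim (2022) extended the method to stratified multistage designs.

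Such expansions are false for a binary variable sampled with equal probabilities, because the studentized estimator has atoms of order $n^{-1/2}$. For independent data this obstacle goes back to Singh (1981). Woodroofe and Jhun (1989) addressed it by averaging over the parameter, and Lahiri (1993) by smoothing.

We study the coverage of the algorithm as it is run, with $M$ replicates and a fixed population. Regenerating the population smooths the bootstrap distribution, and the Monte Carlo noise in the critical value averages out the atoms of the estimator. Our contributions are the following.

1. Under Poisson sampling and SRS with $N^{1/2}\log N\le n=o(N)$, the unchanged WKP method has second-order accurate coverage with no non-lattice condition when $M=o(n)$. This can fail when $M/n\to\infty$.
2. For all three designs, a version with perturbed replicates satisfies a finite-sample coverage bound for every population. The estimator itself is not perturbed.
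3. For non-lattice populations and any $M$, the error is $o(n^{-1/2})$ under uniformly integrable third moments. It is $O(n^{1-p/2})$ under $p\in[3,4]$ moments and a Cramér-type condition, and this rate is optimal. For Poisson sampling we give finite-sample bounds that allow arbitrary inclusion probabilities.

Section 2 fixes notation. Sections 3–5 treat the three designs, Section 6 gives lower bounds, and Section 7 concludes. Proofs are in Section 8.

## 2 Sampling designs and estimates

The population $y_1,\dots,y_N$ is fixed, its total is $Y$, and $n$ is the expected sample size. We consider $T=(\hat Y-Y)/\hat V^{1/2}$ and assume that $\hat Y$ has positive variance. Statistics that are undefined for a sample are set to zero.

Under Poisson sampling, the indicators $I_i\sim\mathrm{Ber}(\pi_i)$ are independent, $0<\pi_i<1$, and the sample is $\mathcal S=\{i:I_i=1\}$. Put
$$\hat Y=\sum_{\mathcal S}\frac{y_i}{\pi_i},\qquad \hat V=\sum_{\mathcal S}(1-\pi_i)\frac{y_i^2}{\pi_i^2},\qquad V=E\hat V,\qquad x_i=\frac{y_i}{\pi_iV^{1/2}},\qquad v_i=\pi_i(1-\pi_i),$$
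so that $\sum v_ix_i^2=1$.

For the other two designs, let $Z$ equal $y_i/p_i$ with probability $p_i$, and let $\sigma^2=\operatorname{var}Z$. Under PPS sampling, $Z_1,\dots,Z_n$ are independent copies of $Z$ and $f=0$. Under SRS, $p_i=1/N$, the draws are without replacement, and $f=n/N$. Put
$$\hat Y=\frac1n\sum Z_j,\quad \hat\sigma^2=\frac1n\sum(Z_j-\hat Y)^2,\quad \hat V=\frac{(1-f)\hat\sigma^2}{n},\quad X=\frac{Z-Y}{\sigma n^{1/2}},\quad \hat u_j=\frac{Z_j-\hat Y}{\hat\sigma}.$$
With $\gamma=nEX^3$ and $\iota$ the imaginary unit, define the following quantities.

| | Poisson sampling | SRS and PPS sampling |
|---|---|---|
| $\beta$ | $\sum v_i\lvert x_i\rvert^3$ | $nE\lvert X\rvert^3$ |
| $\delta$ | $\sum v_i\lvert x_i\rvert^3\min(1,\lvert x_i\rvert)$ | $nE\lvert X\rvert^3\min(1,\lvert X\rvert)$ |
| $D(t)$ | $4\sum v_i\sin^2(tx_i/2)$ | $n(1-\lvert Ee^{\iota tX}\rvert^2)$ |
| $\mu$ | $\sum v_i(1-2\pi_i)x_i^3$ | $(1-2f)(1-f)^{-1/2}\gamma$ |
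| $\tau$ | $\sum v_i(1-\pi_i)x_i^3$ | $(1-f)^{1/2}\gamma$ |
| $\hat\beta$ | $\hat V^{-3/2}\sum_{\mathcal S}(1-\pi_i)\lvert y_i/\pi_i\rvert^3$ | $n^{-3/2}\sum\lvert\hat u_j\rvert^3$ |

Splitting at modulus one and applying the Cauchy–Schwarz inequality gives
$$\delta\le\beta\le\delta+\delta^{1/2},\qquad 1-\delta\le(n\delta)^{1/2}.\tag{1}$$
With $\Phi$ and $\phi$ the standard normal distribution function and density, the Edgeworth approximation is
$$G(z)=\Phi(z)+P_0(z)\phi(z),\qquad P_0(z)=\mu(1-z^2)/6+\tau z^2/2.$$

Each method below produces $M$ replicates of a statistic $T^*$, independent given the sample. Let $T^*_{(k)}$ be the $k$th smallest. Fix $\alpha_0>0$, and assume throughout that $2\le k\le M-1$ and $\alpha=k/(M+1)\in[\alpha_0,1-\alpha_0]$. The coverage error is
$$\Delta=\big|P\{Y\ge\hat Y-T^*_{(k)}\hat V^{1/2}\}-\alpha\big|,$$
where the probability refers to both sampling and resampling. Our upper bounds also hold with a strict inequality in the event, so they cover upper limits and equal-tailed intervals.

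The *perturbed* method replaces each replicate by
$$T^\circ=(T^*+\hat\beta^{1/2}\eta)/(1+\hat\beta)^{1/2},$$
with a new independent standard normal $\eta$ each time. Its coverage error is $\Delta^\circ$.

## 3 Bootstrap method for Poisson sampling

The WKP procedure is as follows.

**Step 1.** Draw $N$ pairs $(y_j^*,\pi_j^*)$ independently from the sample, choosing unit $i$ with probability $\rho_i\propto\pi_i^{-1}$. Let $Y^*=\sum y_j^*$.

**Step 2.** Take a Poisson sample with probabilities $\pi_j^*$ and compute $T^*=(\hat Y^*-Y^*)/(\hat V^*)^{1/2}$.

**Step 3.** Run Steps 1 and 2 afresh for each of the $M$ replicates.

Let $F^*$ be the distribution function of $T^*$ given the sample, which is the law that the algorithm simulates. Our asymptotic statements use some of the following conditions as $N\to\infty$.

- **(B1)** $n\to\infty$, the ratios $N\pi_i/n$ are bounded away from zero and infinity, and $\liminf nV/N^2>0$.
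- **(B2)** $N^{-1}\sum|y_i|^p=O(1)$ for some $p\in[3,4]$.
- **(B3)** $\lim_{B\to\infty}\limsup_N N^{-1}\sum|y_i|^31(|y_i|>B)=0$.
- **(B4)** For all $0<s_1<s_2$, $\liminf_N\inf_{s_1\le s\le s_2}D(sn^{1/2})/n>0$.
- **(B5)** For some $s_2>0$ and all $s_1>0$, $\liminf_N\inf_{s_1\le s\le s_2n^{1/2}}D(sn^{1/2})/n>0$.
- **(B6)** $N^{1/2}\log N\le n=o(N)$ and $\liminf N^{-1}\sum(y_i-Y/N)^2>0$.

Conditions (C1)–(C3) of WKP imply (B1)–(B3) with $p=4$. They also imply the restriction on $n$ in (B6), unless $n\asymp N$. Condition (B4) is a non-lattice condition, and (B5) is a finite population form of Cramér's condition.

Condition (C4) of WKP (2019) cannot hold as written. It requires the characteristic function of a finitely supported variable to be uniformly small on a half-line, whereas such a function is almost periodic and returns arbitrarily close to one. We measure smoothness instead by
$$\omega=\min\big\{u\ge\delta:\ D(t)\ge\min(t^2/2,\ \delta u^{-2}+\log^2\delta)\text{ for all }|t|\le1/u\big\}.$$
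Put also $\nu=N^{-2}\sum(1-\pi_i)/\pi_i$.

**Lemma 3.1.** *Always $\delta\le\omega\le\beta$. Under (B1) and (B2), $\beta=O(n^{-1/2})$, $\delta=O(n^{1-p/2})$ and $\nu=O(n^{-1})$. Adding (B3) gives $\delta=o(n^{-1/2})$, adding (B3) and (B4) gives $\omega=o(n^{-1/2})$, and adding (B5) gives $\omega=O(\delta)$.*

Let $\hat G$ be $G$ with $\mu$ and $\tau$ replaced by
$$\hat\mu=\hat V^{-3/2}\sum_{\mathcal S}(1-\pi_i)(1-2\pi_i)(y_i/\pi_i)^3,\qquad \hat\tau=\hat V^{-3/2}\sum_{\mathcal S}(1-\pi_i)^2(y_i/\pi_i)^3.$$
This is the expansion in Theorems 3.1 and 3.2 of WKP.

**Theorem 3.1.** *For every population and all inclusion probabilities,*
$$\sup_z|P(T\le z)-G(z)|\le C\omega,\qquad E\min\Big\{1,\sup_z|F^*(z)-\hat G(z)|\Big\}\le C(\omega+\nu),$$
*with an absolute constant $C$. Moreover, $\Delta\le C(\alpha_0)(\omega+\nu)$ for every $M$.*

Thus all three errors are $o(n^{-1/2})$ under (B1)–(B4). They are $O(n^{-1})$ under (B1), (B5) and four moments. The next theorem is our main result, and it involves neither $\omega$ nor (B4) and (B5).

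**Theorem 3.2.** *Let $m\ge1$ be an integer.*

*(i) For every population and all inclusion probabilities,*
$$\Delta^\circ\le C(\alpha_0,m)\{\delta+\nu+\beta(M\beta^2)^m\}.$$

*(ii) Under (B1), (B2) and (B6), the unperturbed method satisfies*
$$\Delta=O\{\delta+n^{1/2}/N+n^{-1/2}(M/n)^m\}.\tag{2}$$

Under (B1)–(B3), both bounds are $o(n^{-1/2})$ when $M=o(n)$. If $p=4$ and $M\le n^{1-\epsilon}$, the first is $O(n^{-1})$, and so is the second when $n=O(N^{2/3})$. For a lattice population, no continuous function need approximate the law of $T$ to this accuracy, so it matters that the theorem concerns coverage.

## 4 Bootstrap method for SRS

Here Step 1 uses $\rho_i=1/n$, and Step 2 takes a simple random sample of size $n$ from the bootstrap population.

**Theorem 4.1.** *Suppose that $f\le1-\kappa$ for a constant $\kappa>0$.*

*(i) For every population and $m\ge1$, $\Delta^\circ\le C(\alpha_0,m,\kappa)\{\delta+\beta(M\beta^2)^m\}$.*

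*(ii) Assume $n\to\infty$, $\liminf\sigma/N>0$ and (B2). Uniformly in $M$, $\Delta=o(n^{-1/2})$ under (B3) and (B4), and $\Delta=O(n^{1-p/2})$ under (B5).*

*(iii) Under (B2) and (B6), the bound (2) holds.*

In (ii) and (iii), $\beta$ and $\delta$ have the orders given in Lemma 3.1. In particular, (iii) applies to any population proportion bounded away from zero and one.

## 5 Bootstrap method for PPS sampling

Write $p_{(j)}$ for the selection probability of the $j$th sampled unit. Step 1 draws $N$ pairs $(y_l^*,p_l^*)$ from the sample with $\rho_j\propto p_{(j)}^{-1}$. Step 2 makes $n$ independent draws with probabilities proportional to $p_l^*$.

**Theorem 5.1.** *Suppose that $n\le N$ and $\min p_i\ge\kappa\max p_i$ for a constant $\kappa>0$. Then statements (i) and (ii) of Theorem 4.1 hold under PPS sampling.*

## 6 Two examples

The first example shows that too many replicates can destroy second-order accuracy.

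**Proposition 6.1.** *Let half of the $y_i$ equal one and the rest zero. Use Poisson sampling with $\pi_i=n/N$ and $n\asymp N^{2/3}$. If $M\le n^{1-\epsilon}$, then $\Delta=O(n^{-1})$. If $M/n\to\infty$, then for each $\alpha_1\in(\alpha_0,1-\alpha_0)$ there are ranks $k$ with $\alpha\to\alpha_1$ and $\liminf n^{1/2}\Delta>0$.*

The second uses a few large, rarely sampled values, in the spirit of Bahadur and Savage (1956).

**Proposition 6.2.** *For each $p\in[3,4]$ there are populations and Poisson designs satisfying (B1), (B2) and (B5) such that $\min(\Delta,\Delta^\circ)\ge n^{1-p/2}$ for all large $n$ and all admissible $M$ and $k$.*

The case $p=3$ shows that (B3) cannot be weakened to bounded third moments.

## 7 Conclusion

Second-order accurate coverage does not require a non-lattice population under any of the three designs. The price is Monte Carlo noise of order $M^{-1/2}$ in the critical value, which leaves the limits first-order equivalent to Wald limits when $M\to\infty$. We have not treated the unperturbed PPS method for lattice populations or multistage designs, and we have not evaluated the constants numerically.

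## 8 Supplement: proofs

We use two inequalities of Esseen (see Petrov, 1995, Chapters 1 and 5). Let $F$ be the distribution function of a finite measure, with Fourier–Stieltjes transform $\psi_F$. Let $H$ have bounded variation and the same limits at $\pm\infty$. The smoothing inequality is
$$\sup|F-H|\le C\int_{-U}^U|\psi_F-\psi_H|\,\frac{dt}{|t|}+\frac CU\sup|H'|.$$
The concentration inequality bounds the $F$-mass of an interval of length $a$ by $C(a+1/U)\int_{-U}^U|\psi_F|\,dt$.

Representing SRS by conditioned Bernoulli variables is due to Erdős and Rényi (1959). Linearizing $\{T\le z\}$ at fixed $z$ and conditioning on independent blocks are also standard devices.

Below, $A$ bounds the constants in the hypotheses and may be enlarged from one application to the next. The constants $c,C$ depend only on $A$, $\alpha_0$ and $m$. We assume that $\delta$ and $\nu$ are below a small constant, since otherwise the bounds are trivial by (1).

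### 8.1 Expansions for sums

In **Model I** there are finitely many independent random elements, called units. A *sum* is $L=\sum\ell_i$, where $\ell_i$ is a function of unit $i$. It is *centered* if every $E\ell_i=0$.

In **Model II** the units are independent $\mathrm{Ber}(f)$ indicators, but probabilities and characteristic functions are conditional on $K=\sum I_i=Nf$. Centered sums must have the form $\sum c_i(I_i-f)$ with $\sum c_i=0$, and we require $d=Nf(1-f)\ge1/(A\delta)$.

Moments in the following definitions are unconditional.

- A centered sum $S=\sum\xi_i$ is *leading* if $|\xi_i|\le A$, $|\operatorname{var}S-1|\le A\delta$ and $\sum E\xi_i^4\le A\delta$. Put $\mu_S=\sum E\xi_i^3=O(\delta^{1/2})$.
- A centered sum is *small* if its terms are bounded by $A$ and its variance is at most $A\delta$.
- A *remainder of size* $\varepsilon\ge\delta$ is $R=\varepsilon+R_0+\sum_{j\le A}\Lambda_j^2$. Here $R_0$ is a sum with nonnegative terms and mean at most $A\varepsilon$, and each $\Lambda_j$ is a centered sum with variance at most $A\varepsilon$.

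In both models $P(R>x)\le C\varepsilon/x$, because conditioning in Model II preserves means and multiplies these variances by $N/(N-1)$.

In Model I, with $\ell_i'$ an independent copy of $\ell_i$, put
$$D_L(t)=\sum(1-|Ee^{\iota t\ell_i}|^2)=2\sum E\sin^2\{t(\ell_i-\ell_i')/2\}.$$
In Model II, with $\chi=N^{-1}\sum e^{\iota tc_i}$, put
$$D_L(t,s)=4f(1-f)\sum\sin^2\frac{tc_i+s}{2}=2d(1-|\chi|)+2d|\chi|\{1-\cos(s+\arg\chi)\},$$
and $D_L(t)=\min_sD_L(t,s)\ge d(1-|\chi|^2)$. Considering $|\chi|\ge1/2$ and $|\chi|<1/2$ separately gives
$$\int_{-\pi}^{\pi}e^{-D_L(t,s)/6}ds\le Cd^{-1/2}e^{-D_L(t)/12}.\tag{3}$$
In both models, Minkowski's inequality and $1-\cos x\ge x^2/2-|x|^3/6$ give
$$|D_L(t)^{1/2}-D_{L'}(t)^{1/2}|\le|t|\operatorname{sd}(L-L'),\qquad D_L(t)\ge t^2\operatorname{var}L-3|t|^3\sum E|\ell_i|^3.\tag{4}$$

Call $L$ *smooth up to* $U$ if $D_L(t)\ge A^{-1}\min(t^2,\log^2\delta)$ for $|t|\le U$. For $u\ge\delta$, consider the condition
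$$D_S(t)\ge A^{-1}\min(t^2,\ \delta u^{-2}+\log^2\delta)\qquad(|t|\le1/u).\tag{$N_u$}$$
Let $\Gamma$ be small and $1\le w\le\delta^{-1/10}$. Then (4) has three consequences.

- $(N_u)$ makes $S+w\Gamma$ smooth up to $c/(wu)$.
- $(N_u)$ for one sum gives $(N_{Cu})$ for any sum differing from it by a sum of variance $O(\delta)$.
- If $\sum E|\xi_i|^3\le A\beta$ and $\beta\ge\delta/A$, then $(N_{C\beta})$ holds and $S+w\Gamma$ is smooth up to $c/\beta$.

Let $\zeta=\zeta_1+\zeta_2+\zeta_3$, where the $\zeta_j$ are independent of each other and of the units, with density proportional to $\{\sin(x/6)/x\}^6$. Each has four moments and a characteristic function supported in $[-1,1]$.

**Lemma 8.1.** *Let $S$ be leading, $\Gamma$ small and $1\le w\le\delta^{-1/10}$. Let $L=S+w\Gamma$ be smooth up to $U\le1/\delta$, and let $R$ be a remainder of size $\varepsilon$. Take $(h,\vartheta)=(0,U^{-1})$ or $(U^{-1},U^{-2})$. Put $\theta=w\operatorname{cov}(S,\Gamma)$ and*
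$$G_L(x)=\Phi(x)+\{\mu_S(1-x^2)/6-\theta x\}\phi(x).$$
*For all $x$ and all $b\ge1$:*

*(a) $|P(L+h\zeta\le x)-G_L(x)|\le C(w^4\delta+\vartheta)$.*

*(b) $P\{|L+h\zeta-x|\le b(R+h^2\zeta^2)\}\le C\{b(\varepsilon+h^2)+\vartheta\}$.*

*(c) In Model I, with $h=0$ and all $\ell_i\le A$, the bound in (a) may be multiplied by $e^{-x}$. If the event in (b) is intersected with $\{S\ge s\}$, its bound may be multiplied by $e^{-s/3}$.*

*Proof.* We have $\operatorname{var}L=1+2\theta+O(w^2\delta)$, $\theta=O(w\delta^{1/2})$, $\sum E\ell_i^3=\mu_S+O(w^3\delta)$ and $\sum E\ell_i^4\le Cw^4\delta$. In particular, $\max E\ell_i^2\le Cw^2\delta^{1/2}$. Put
$$\psi_0(\lambda)=\int e^{\lambda x}dG_L(x)=e^{\lambda^2/2}(1+\theta\lambda^2+\mu_S\lambda^3/6).$$

*Part (a), Model I.* For imaginary $\lambda$ with $|\lambda|\le2\delta^{-1/10}$, Taylor's formula gives
$$\log Ee^{\lambda\ell_i}=\lambda^2E\ell_i^2/2+\lambda^3E\ell_i^3/6+O(|\lambda|^4E\ell_i^4).$$
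Summing and exponentiating,
$$|Ee^{\lambda L}-\psi_0(\lambda)|\le Cw^4\delta(|\lambda|^2+|\lambda|^6)|e^{\lambda^2/2}|.\tag{5}$$
For $\delta^{-1/10}\le|t|\le U$, we have $|Ee^{\iota tL}|\le e^{-D_L(t)/2}\le C\delta^2$. Hence
$$\int_{-U}^U|Ee^{\iota tL}-\psi_0(\iota t)|\,dt/|t|\le Cw^4\delta.\tag{6}$$
For $h=0$, apply the smoothing inequality. For $h>0$, use Fourier inversion and $EG_L(x-h\zeta)=G_L(x)+O(h^2)$.

*Part (a), Model II.* It suffices to prove (6). Let $\psi(t,s)$ be the unconditional characteristic function of $(L,K-Nf)$. The conditional one is $\int\psi(t,s)ds/\int\psi(0,s)ds$, with integrals over $[-\pi,\pi]$ and denominator of order $d^{-1/2}$. Since $|\psi|\le e^{-D_L(t,s)/2}$, (3) handles $|t|\ge\delta^{-1/10}$.

For smaller $|t|$, write $s=ad^{-1/2}$. If $|a|>4\delta^{-1/10}$, then $D_L(t,s)^{1/2}\ge2|a|/\pi-2|t|\ge|a|/8$, so this range contributes $O(\delta^3)$ to the ratio. In the remaining range put $v=f(1-f)$. For small $vx^2$,
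$$\log Ee^{\iota x(I_1-f)}=-vx^2/2-\iota v(1-2f)x^3/6+r(x),\qquad|r'(x)|\le Cv|x|^3.$$
Subtract the value at $s$ from the value at $tc_i+s$, sum using $\sum c_i=0$, and exponentiate. This gives
$$\frac{\psi(t,s)}{\psi(0,s)}=\psi_0(\iota t)+e^{-t^2/2}\Big[-\frac{\iota(1-2f)t^2a}{2d^{1/2}}+O\{w^4\delta|t|(1+|t|+|a|)^5\}\Big].$$
Here $|\psi(0,s)|\le e^{-ca^2}$, its real part is even, and its imaginary part is $O(|a|^3d^{-1/2}e^{-ca^2})$. The term linear in $a$ therefore contributes $O(t^2e^{-t^2/2}/d)$. The total error in the characteristic function is at most $Cw^4\delta|t|e^{-t^2/4}+C\delta^3$. For $|t|\le\delta$, use instead that both transforms are $1+O(t^2)$. This proves (6).

*Part (b).* Color the units independently and uniformly with three colors. Let a superscript $(j)$ restrict a sum to color $j$, and put
$$R_j=\varepsilon+R_0^{(j)}+\sum_i(\Lambda_i^{(j)})^2+h^2\zeta_j^2.$$
Then $R+h^2\zeta^2\le9\max_jR_j$, and $ER_j\le C(\varepsilon+h^2)$ for every coloring.

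Fix $j$ and another color $l$. Condition on the coloring and on everything except $\zeta_l$ and the units of color $l$. By the concentration inequality if $h=0$, and by inversion if $h>0$, the event $|L+h\zeta-x|\le9bR_j$ has conditional probability at most
$$C(bR_j+\vartheta)\int_{-U}^U|Ee^{\iota tL^{(l)}}|\,dt.$$
Averaged over colorings, the integrand is $\prod_i(2+|Ee^{\iota t\ell_i}|)/3\le e^{-D_L(t)/6}$. Its integral is bounded, by smoothness and $U\le1/\delta$. This proves (b) in Model I.

In Model II, argue under the unconditional law and intersect the event with $\{K=Nf\}$. This prescribes $K^{(l)}$, and the resulting finite measure has transform bounded by $\int|\psi^{(l)}(t,s)|ds$. By (3) we gain a factor $Cd^{-1/2}$, which cancels $P(K=Nf)$.

*Part (c).* Since $\ell_i\le A$, (5) now holds for $0\le\operatorname{Re}\lambda\le2$. Also
$$|Ee^{(1+\iota t)\ell_i}|^2\le1+CE\ell_i^2-e^{-2}(1-|Ee^{\iota t\ell_i}|^2)+4P(\ell_i<-1),$$
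so $|Ee^{(1+\iota t)L}|\le Ce^{-cD_L(t)}$. Apply the smoothing inequality to
$$Ee^L1(L\le x)\qquad\text{and}\qquad\int_{-\infty}^xe^ydG_L(y)+\{Ee^L-\psi_0(1)\}\Phi(x).$$
Near $t=0$ their transforms differ by $O(w^4\delta|t|)$, by (5) and Cauchy's estimate. The two functions therefore differ by at most $C(w^4\delta+\vartheta)$. Integrating $e^{-y}$ over $(x,\infty)$ against their difference proves the first claim.

For the second, $S\ge s$ implies $S^{(j')}\ge s/3$ for some $j'$. Repeat (b) with $l\notin\{j,j'\}$. It then suffices that $Ee^{S^{(j')}}R_j\le C\varepsilon$. Now $Ee^{S^{(j')}}\le C$, and tilting by $e^{S^{(j')}}$ preserves independence and changes the law of each unit by a bounded density. By the Cauchy–Schwarz inequality, it moves the mean of a centered sum by at most $C$ standard deviations. The bound follows. ∎

### 8.2 Studentized statistics and coverage

From now on $w=w(z)=1+z^2$. Let $\mathcal KH(z)=EH(z-h\zeta)$.

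**Lemma 8.2.** *Let $W(z)$ be $w^{10}$ or $e^{0.6z^2}$, and put $\|g\|=\int|g(z)|W(|z|+1)dz$. Suppose that $|H|\le\min(A,a_1W)$, $|\mathcal KH|\le a_2W$ and $h^2\le A\min(a_1,a_2)$. For smooth $g$ whose derivatives have finite norms,*
$$\Big|\int Hg\Big|\le C\{a_2\|g\|+a_1h^{2m}\|g^{(2m)}\|\}.$$
*If $g$ is the density of $\Phi^{-1}(B)$ with $B\sim\mathrm{Beta}(k,M+1-k)$, then $\|g^{(j)}\|\le C_jM^{j/2}$ for $j\ge0$.*

*Proof.* Since $\zeta$ is symmetric,
$$\int Hg=\sum_{j<m}\int\{(1-\mathcal K)^j\mathcal KH\}g+\int H(1-\mathcal K)^mg.$$
Taylor's formula gives $(1-\mathcal K)g(z)=-\tfrac12h^2E\zeta^2\,Eg''(z+h\zeta')$ for a variable $\zeta'$ with finite variance. For any shift $\xi$ with $E\xi^2\le Ch^2$, splitting at $|\xi|=1$ gives $E|H(z+\xi)|\le Ca_1W(|z|+1)$. The same holds for $\mathcal KH$ with $a_2$. Iterating proves the first claim.

The derivatives of $\log\Phi$, $\log(1-\Phi)$ and $\log\phi$ grow polynomially. Up to polynomial factors in $z$, $(\log g)'$ is therefore bounded by $1+M|\Phi-\alpha|$, and its derivatives by $M$. Hence
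$$|g^{(j)}|\le C_jw^{C_j}(M|\Phi-\alpha|+M^{1/2})^jg.$$
The Beta law satisfies $E|B-\alpha|^r\le C_rM^{-r/2}$. Since $2\le k\le M-1$,
$$\int e^{0.9z^2}g\le EB^{-1.8}+E(1-B)^{-1.8}\le C.$$
Hölder's inequality completes the proof. ∎

Call $T=T_1/T_2^{1/2}$ *regular with parameters* $(\delta,\mu,\tau)$ if there are a leading sum $S$, a small sum $\Lambda$ and a remainder $R\ge\Lambda^2$ of size $\delta$ such that
$$|T_1-S|+|T_2-1-\Lambda|\le AR\ \text{ on }\{R\le1/A\},\qquad|\mu-\mu_S|+|\tau-\operatorname{cov}(S,\Lambda)|\le A\delta.$$
In Model I we also require the terms of $\Lambda$ to be at least $-A\delta^{1/2}$. In the next two lemmas, $\beta$ is any number with $\sum E|\xi_i|^3\le A\beta$ and $\delta/A\le\beta\le A\delta^{1/2}$.

**Lemma 8.3.** *Let $T$ be regular in Model I.*

*(i) If $u\ge\delta$ and $S-z\Lambda/2$ is smooth up to $1/(uw)$ for each $|z|\le2\log(1/\delta)$, then $\sup_z|P(T\le z)-G(z)|\le Cu$. In particular, this bound holds under $(N_u)$.*

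*(ii) For $0<b\le1$ and an independent standard normal $\eta$,*
$$|P\{T+b^{1/2}\eta\le z(1+b)^{1/2}\}-G(z)|\le C(\delta+\beta^3/b+b^2)w^{10}.$$

*Proof.* Put $L=S-z\Lambda/2$ and $R'=R+h^2\zeta^2$, and note that $G_L(z)=G(z)+O(\delta)$. On $\{R'\le c\}$, expanding the square root shows that
$$T\le z-h\zeta\iff L+h\zeta\le z+O(wR').\tag{7}$$

For (i), take $h=0$ and $0\le z\le2\log(1/\delta)$. The terms of $L$ are bounded above by a constant. If $R\le c$ and exactly one of $T\le z$ and $L\le z$ holds, then $|L-z|\le CwR$ and $S\ge z/2-1$. Lemma 8.1(c) bounds the error by $C\delta+Ce^{-z/6}w^4u\le Cu$. Larger $z$ follow by monotonicity, since $|1-G|\le C\delta$ there. For negative $z$, consider $-T$.

For (ii), let $H(z)=P(T\le z)-G(z)$ and $h=C\beta$. Part (i) gives $|H|\le C\beta$. By (7) and Lemma 8.1(a,b), $|\mathcal KH|\le C\delta w^{10}$ when $w\le\delta^{-1/10}$, and this bound is trivial otherwise. Apply Lemma 8.2 with $m=1$ and $g$ the normal density with mean $z(1+b)^{1/2}$ and variance $b$. It gives $|\int Hg|\le C(\delta+\beta^3/b)w^{10}$. Finally, $\int Gg=G(z)+O(\delta^{1/2}bw)$. ∎

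**Lemma 8.4.** *Let $T$ be regular in either model. Given the units, let $q_{(k)}$ be the $k$th smallest of $M$ independent draws from a distribution function $F$ that depends on the units. Suppose that, outside an event of probability $A\varepsilon$,*
$$|F(x)-G(x)-(\Gamma_0+\Gamma_1x^2)\phi(x)|\le ARw(x)^{10}\quad\text{for all }x,\tag{8}$$
*where $R$ is a remainder of size $\varepsilon$ and the $\Gamma_j$ are small sums with $|\operatorname{cov}(S,\Gamma_j)|\le A\delta$. Put $\mathcal C(s)=P(T_1-s\le q_{(k)}T_2^{1/2})$, and let $g$ be the density of $\Phi^{-1}(B)$ in Lemma 8.2.*

*(i) Under $(N_u)$, $\mathcal C(s)=\alpha+s\int\phi g+O(\varepsilon+u+s^2)$ for $|s|\le1$.*

*(ii) With no smoothness assumption, $|\mathcal C(0)-\alpha|\le C\{\varepsilon+\beta(M\beta^2)^m\}$.*

*The same holds with a strict inequality in $\mathcal C$.*

*Proof.* Let $q(z)=F^{-1}(\Phi(z))$ and $\Psi_s(z)=P\{T_1-s\le q(z)T_2^{1/2}\}$. As in Hall (1986), the quantile transformation gives
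$$\mathcal C(s)=\int\Psi_sg,\qquad\alpha=\int\Phi g.$$

Fix $z$ and let $W=e^{0.6z^2}$. We may assume $w\le\delta^{-1/10}$, since otherwise (9) below is trivial. Enlarge $R$ to include the remainder of $T$ and $\Gamma_0^2+\Gamma_1^2$, and put $R'=R+h^2\zeta^2$. Work where (8) holds and $WR'\le c$. This excludes probability at most $CW(\varepsilon+h^2)$.

The polynomial $P_1(x)=P_0(x)+\Gamma_0+\Gamma_1x^2$ has coefficients $O(R^{1/2})$. Put $z'=z-h\zeta$. By Taylor's formula, $\Phi+P_1\phi$ takes the value $\Phi(z')+O(w^2R)$ at $z'-P_1(z')$. Its derivative on $[z-3,z+3]$ is at least $\phi(|z|+3)/2$. Since $w^{10}/\phi(|z|+3)\le CW$, (8) and the monotonicity of $F$ give
$$q(z-h\zeta)=z-h\zeta-P_1(z)+O(WR').$$
Thus the event $T_1-s\le q(z-h\zeta)T_2^{1/2}$, strict or not, has the form
$$L+h\zeta\le z+s-P_0(z)+O(WR'),\qquad L=S-z\Lambda/2+\Gamma_0+z^2\Gamma_1.$$
The covariance assumption gives $\theta=-z\tau/2+O(w\delta)$. The terms in $P_0$ then cancel:
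$$G_L\{z+s-P_0(z)\}=\Phi(z)+s\phi(z)+O\{w^2(\delta+s^2)\}.$$
Lemma 8.1(a,b) yields
$$\mathcal K\Psi_s(z)=\Phi(z)+s\phi(z)+O\{W(\varepsilon+h^2+s^2)+\vartheta\}.\tag{9}$$

For (i), take $h=0$ and $\vartheta=Cwu$, and integrate against $g$.

For (ii), put $H=\Psi_0-\Phi$. Taking $h=0$ and $U=c/\beta$ in (9) gives $|H|\le C(\varepsilon+\beta)W$. Taking $h=C\beta$ gives $|\mathcal KH|\le C\varepsilon W$. By Lemma 8.2,
$$\Big|\int Hg\Big|\le C\{\varepsilon+(\varepsilon+\beta)(M\beta^2)^m\}.$$
This proves (ii) when $M\beta^2\le1$. Otherwise the bound on $|H|$ suffices. ∎

### 8.3 Poisson sampling

**Proof of Lemma 3.1.** We have $D(t)\ge t^2-\beta|t|^3/3\ge t^2/2$ for $|t|\le1/\beta$, so $\omega\le\beta$. Under (B1) and (B2), $V\asymp N^2/n$, $v_i\le Cn/N$ and $|x_i|\le C|y_i|n^{-1/2}$. These give the orders of $\beta$, $\delta$ and $\nu$.

By (1), $\delta\ge c/n$. Under (B3) and (B4), $u=1/(an^{1/2})$ is admissible in the definition of $\omega$ for each fixed $a$ and large $N$, because $\delta u^{-2}+\log^2\delta=o(n)$. Under (B5), $u=a\delta$ is admissible for a large constant $a$, because $1/u\le Cn/a$ and $\delta u^{-2}\le Cn/a^2$. ∎

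**Regularity.** Consider independent triples $(x_j,\pi_j,I_j)$, where $(x_j,\pi_j)$ may be random and $I_j$ is conditionally $\mathrm{Ber}(\pi_j)$. Suppose that $\sum Ev_jx_j^2=1$ and $\sum Ev_j|x_j|^3\min(1,|x_j|)\le C\delta$. Let $\bar x_j=x_j1(|x_j|\le a)$ for some $a\in[1/2,2]$, and put
$$T_1=\sum x_j(I_j-\pi_j),\qquad T_2=\sum(1-\pi_j)x_j^2I_j,$$
$$S=\sum\bar x_j(I_j-\pi_j),\qquad\Lambda=\sum\{(1-\pi_j)\bar x_j^2I_j-Ev_j\bar x_j^2\},$$
$$R_0=\sum\{|x_j||I_j-\pi_j|+(1-\pi_j)x_j^2I_j\}1(|x_j|>a).$$
Then $ER_0\le C\delta$ and $|T_1-S|+|T_2-1-\Lambda|\le R_0+C\delta$. Both $\sum E\xi_j^4$ and $\operatorname{var}\Lambda$ are at most $\sum Ev_j\bar x_j^4\le C\delta$, and $Ev_j\bar x_j^2\le C\delta^{1/2}$. So $T_1/T_2^{1/2}$ is regular, with $\mu=\sum Ev_j(1-2\pi_j)x_j^3$ and $\tau=\sum Ev_j(1-\pi_j)x_j^3$.

Taking $a=1$ shows that $T$ is regular, and unstarred symbols now refer to this case. Since $D=D_{T_1}$ and $\operatorname{var}(T_1-S)\le\delta$, condition $(N_{C\omega})$ holds.

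**The bootstrap law.** Put
$$r=N\Big/\sum_{\mathcal S}\pi_i^{-1},\qquad\sigma_*^2=rT_2,\qquad\hat\delta=\sum_{\mathcal S}(1-\pi_i)|x_i|^3\min(1,|x_i|),$$
$$\Gamma_\mu=\sum(1-\pi_i)(1-2\pi_i)\bar x_i^3(I_i-\pi_i),\qquad\Gamma_\tau=\sum(1-\pi_i)^2\bar x_i^3(I_i-\pi_i).$$
The last two sums are small, and their covariances with $S$ are at most $\delta$ in modulus. Also $E\hat\delta=\delta$, and $r^{-1}-1$ is a centered sum with variance $\nu$. Hence
$$R=\delta+\nu+R_0+\hat\delta+\Lambda^2+(r^{-1}-1)^2+\Gamma_\mu^2+\Gamma_\tau^2$$
is a remainder of size $\delta+\nu$. Work on $\{R\le c\}$, where $r$, $T_2$ and $\sigma_*$ are all $1+O(R^{1/2})$.

Given the sample, Steps 1 and 2 together produce $N$ independent triples. Each has $(x^*,\pi^*)=(x_i/\sigma_*,\pi_i)$ with probability $\rho_i=r/(N\pi_i)$. Taking $a=1/\sigma_*$ above shows that $T^*$ is regular with parameters $(\delta',\mu^*,\tau^*)$ for any small $\delta'\ge\hat\delta$, where
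$$\mu^*=r\sigma_*^{-3}\sum_{\mathcal S}(1-\pi_i)(1-2\pi_i)x_i^3=r^{-1/2}\hat\mu,\qquad\tau^*=r^{-1/2}\hat\tau.$$
The displayed sum is $\mu+\Gamma_\mu+O(\delta+\hat\delta)$, and $\mu+\Gamma_\mu=O(R^{1/2})$. The same holds for $\tau$. Therefore
$$\mu^*=\mu+\Gamma_\mu+O(R)=\hat\mu+O(R),\qquad\tau^*=\tau+\Gamma_\tau+O(R)=\hat\tau+O(R).\tag{10}$$
Let $G^*$ be the expansion with coefficients $\mu^*,\tau^*$. By (10), condition (8) reduces to bounding the distance from $G^*$, with $\Gamma_0=\Gamma_\mu/6$ and $\Gamma_1=\Gamma_\tau/2-\Gamma_\mu/6$.

For $|z|\le2\log(1/\delta)$, let $D^*(t)$ be the function $D_L$ of $L=S^*-z\Lambda^*/2$. Jensen's inequality gives $D^*(t)\ge r\hat D(t_1,t_2)$, where $t_1=t/\sigma_*$, $t_2=-tz/(2\sigma_*^2)$ and
$$\hat D(t_1,t_2)=4\sum I_i(1-\pi_i)\sin^2\frac{t_1\bar x_i+t_2(1-\pi_i)\bar x_i^2}{2}.\tag{11}$$

**Proof of Theorem 3.1.** The first bound is Lemma 8.3(i). For the others, we show that outside a further event of probability $C\delta$,
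$$D^*(t)\ge c\min(t^2,\log^2\delta)\qquad\text{for }|t|\le c/(w\omega),\ |z|\le2\log(1/\delta).\tag{12}$$

The sum $\sum I_i(1-\pi_i)x_i^21(|x_i|\le\delta^{1/4})$ has mean at least $1-\delta^{1/2}$ and variance at most $\delta$. It exceeds $1/2$ with probability $1-O(\delta)$. Keeping only these units in (11) proves (12) for $|t|\le\log(1/\delta)$.

The terms of (11) are independent and lie in $[0,4]$, so Chernoff's bound gives $P(\hat D\le E\hat D/2)\le e^{-E\hat D/32}$. By a union bound, with probability $1-O(\delta)$,
$$\hat D\ge E\hat D/2-48\log(1/\delta)$$
at all integer points of $[-1/\delta,1/\delta]^2$. Since $T_2\le2$, both $\hat D^{1/2}$ and $(E\hat D)^{1/2}$ have bounded Lipschitz constants. Thus $\hat D\ge cE\hat D-C\log(1/\delta)$ on the whole square.

At the arguments in question, the deterministic function $E\hat D$ equals $D_{S-z\Lambda/(2\sigma_*)}(t_1)$. By $(N_{C\omega})$, this is at least $c\log^2\delta$ for $\log(1/\delta)\le|t|\le c/(w\omega)$. This proves (12).

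Lemma 8.3(i) with $\delta'=\delta+\hat\delta$ now gives $\sup|F^*-G^*|\le C(\omega+\hat\delta)$. The second bound follows from (10), and the third from Lemma 8.4(i) with $\varepsilon=\omega+\nu$. ∎

**Proof of Theorem 3.2.** (i) On $\{R\le c\}$ we have $c\hat\delta\le\hat\beta\le C\hat\delta^{1/2}$, and the third absolute moments of the terms of $S^*$ sum to at most $C\hat\beta$. Apply Lemma 8.3(ii) with $\delta'=\hat\delta$, taking $\hat\beta$ for both $\beta$ and $b$. The conditional distribution function of $T^\circ$ is then $G^*+O(\hat\delta w^{10})$. Lemma 8.4(ii) with $\varepsilon=\delta+\nu$ proves the claim.

(ii) For large $N$, all $\pi_i\le1/2$. By (B1), (B2) and (B6), there is a constant $B_0$ such that $\mathcal B=\{i:|y_i|\le B_0\}$ satisfies $\sum_{\mathcal B}v_ix_i^2\ge1/2$ and $N^{-2}\sum_{i,j\in\mathcal B}(y_i-y_j)^2\ge c$. The Horvitz–Thompson estimators of the first sum and of $N^{-1}\sum_{\mathcal B}y_i^l$, $l=0,1,2$, have variances $O(1/n)$. Outside a further event of probability $O(1/n)$, therefore,
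$$\sum_{\mathcal S\cap\mathcal B}(1-\pi_i)x_i^2\ge\frac14,\qquad\sum_{i,j\in\mathcal S\cap\mathcal B}\rho_i\rho_j(y_i-y_j)^2\ge c.\tag{13}$$
The first inequality and (11) give $D^*(t)\ge ct^2$ for $|t|\le cn^{1/2}$.

For higher frequencies we use the bootstrap units that are not selected in Step 2. An unselected copy of unit $i\in\mathcal B$ contributes $-y_i/(\sigma_*V^{1/2})$ to $S^*-z\Lambda^*/2$, plus a constant that does not depend on $i$. Restrict the expectation defining $D^*$ to the event that both independent copies are of this kind. For $|t|\le cV^{1/2}$,
$$D^*(t)\ge\frac N4\sum_{i,j\in\mathcal S\cap\mathcal B}\rho_i\rho_j\Big\{1-\cos\frac{t(y_i-y_j)}{\sigma_*V^{1/2}}\Big\}\ge\frac{cNt^2}{V}\ge\frac{cnt^2}{N}.$$
When $|t|\ge cn^{1/2}$, this is at least $cn^2/N\ge c\log^2N\ge c\log^2\delta$. So the bootstrap sums are smooth up to $cV^{1/2}\asymp Nn^{-1/2}$. Lemma 8.3(i) gives
$$\sup|F^*-G^*|\le C(\delta+\hat\delta+n^{1/2}/N).\tag{14}$$
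Now apply Lemma 8.4(ii) with $\varepsilon=\delta+\nu+n^{1/2}/N$, noting that $\nu=O(1/n)=O(\delta)$. ∎

### 8.4 SRS and PPS sampling

**Regularity.** We use Model II for SRS, and Model I, with the draws as units, for PPS sampling. By (1), $1/n\le C\delta$. Let $X_1,\dots,X_n$ be the sampled values of $X$, with mean $\bar X$, and let $\tilde X=X1(|X|\le1)$. Put
$$S_l=\sum\tilde X_j^l-nE\tilde X^l,\qquad R=\delta+\sum|X_j|^3\min(1,|X_j|)+S_1^2/n+S_2^2+S_3^2.$$
Then $S=(1-f)^{-1/2}S_1$ is leading, $S_2$ and $S_3$ are small, and $R$ is a remainder of size $\delta$. Since $|E\tilde X|\le\delta/n$,
$$\mu_S=\mu+O(\delta),\qquad\operatorname{cov}(S,S_2)=\tau+O(\delta),\qquad\operatorname{cov}(S,S_3)=O(\delta).$$

On $\{R\le c\}$, all $|X_j|\le1$ and
$$\sum X_j=S_1+O(\delta),\qquad\sum X_j^2=1+S_2+O(\delta),\qquad\sum X_j^3=\gamma+S_3+O(\delta).$$
Also $|\bar X|+n\bar X^2\le CR$. Hence $T$ is regular, with $T_1=(1-f)^{-1/2}\sum X_j$, $T_2=\sum(X_j-\bar X)^2$ and $\Lambda=S_2$. Since $\hat u_j=n^{1/2}(X_j-\bar X)/T_2^{1/2}$, the same relations give
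$$\hat\gamma:=n^{-3/2}\sum\hat u_j^3=\gamma+S_3+O(R),\qquad\hat\delta:=n^{-2}\sum\hat u_j^4\le CR.\tag{15}$$
Note that $|\hat u_j|\le n^{1/2}$ and $1/n\le\hat\delta\le\hat\beta\le\hat\delta^{1/2}$. Let $\hat G$ be $G$ with $\hat\gamma$ in place of $\gamma$. By (15), condition (8) reduces to bounding the distance from $\hat G$, with $\Gamma_0$ and $\Gamma_1$ bounded multiples of $S_3$.

**Smoothness.** Assume the common hypotheses of Theorem 4.1(ii). Let $Q$ be the law of $n^{1/2}X$, and let $\hat Q$ be its empirical version. For a large constant $B_0$,
$$\iint_{[-B_0,B_0]^2}(x-x')^2\,dQ\,dQ\ge c.\tag{16}$$
The left side is a polynomial in three bounded means. A bounded sample mean deviates from its expectation by a fixed amount with probability at most $2e^{-cn}$, with or without replacement (Hoeffding, 1963). So (16) holds for $\hat Q$, with a smaller $c$, outside probability $Ce^{-cn}$. Any law satisfying (16) has a characteristic function $\chi$ with $1-|\chi(s)|^2\ge cs^2$ for $|s|\le1/B_0$.

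Let $a$ be any large constant under (B4), or $a=s_2n^{1/2}$ under (B5). On $\{R\le c\}$ the characteristic functions of $Q$ and $\hat Q$ have bounded Lipschitz constants. Apply Hoeffding's inequality on a grid of small fixed mesh in $[-a,a]$. Outside probability $o(1/n)$, both functions satisfy
$$1-|\chi(s)|^2\ge c\min(s^2,c_a)\qquad(|s|\le a).\tag{17}$$
Here and below, only $c_a$ and $C_a$ may depend on $a$, and under (B5) they are constants. By (4), (17) implies $(N_u)$ for large $n$, with
$$u=C/(an^{1/2})+C_a\delta,\tag{18}$$
because then $\delta u^{-2}+\log^2\delta\le c_an$. This implication uses only $\delta\ge c/n$, so it also applies to bootstrap sums with their own $\delta$.

**Proof of Theorem 4.1.** By exchangeability, Step 2 may select the first $n$ bootstrap units. Let $u_1,\dots,u_N$ be independent uniform draws from $\hat u_1,\dots,\hat u_n$, and let $\bar u$ be the mean of the first $n$. Given the sample,
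$$T^*\overset d=\frac{\sum_{j\le N}b_ju_j}{(n^{-1}\sum_{j\le n}u_j^2-\bar u^2)^{1/2}},\qquad b_j=\begin{cases}\{(1-f)/n\}^{1/2},&j\le n,\\-f\{n(1-f)\}^{-1/2},&j>n.\end{cases}$$
We have $\sum b_j^2=1$, $\sum b_j^3=(1-2f)\{n(1-f)\}^{-1/2}$ and $b_j^2\le C/n$. Take $S^*=\sum b_ju_j$, $\Lambda^*=n^{-1}\sum_{j\le n}(u_j^2-1)$ and $R^*=\hat\delta+\bar u^2+(\Lambda^*)^2$. Then $T^*$ is regular in Model I, with parameter $\hat\delta$ and expansion $\hat G$.

(i) Lemma 8.3(ii) gives the error $O(\hat\delta w^{10})$ for $T^\circ$. Apply Lemma 8.4(ii) with $\varepsilon=\delta$.

(ii) By (17) for $\hat Q$, the first $n$ terms of $S^*$ give $(N_u)$, with $\hat\delta$ in place of $\delta$ in (18). Lemmas 8.3(i) and 8.4(i) yield $\Delta\le C/(an^{1/2})+C_a\delta$ for large $N$. Under (B5) this is $O(\delta)$. Under (B3) and (B4), let $N\to\infty$ and then $a\to\infty$.

(iii) Restrict the expectations defining $D^*$ to the sample values counted in (16). For $|z|\le C\log n$, the first $n$ terms of $S^*-z\Lambda^*/2$ contribute at least $ct^2$ when $|t|\le cn^{1/2}$. The other $N-n$ terms contribute at least $c(N-n)f^2t^2/n\ge cnt^2/N$ when $|t|\le cNn^{-1/2}$. The proof now ends as that of Theorem 3.2(ii). ∎

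**Proof of Theorem 5.1.** Fix a sample with $R\le c$, and let $E_*$ and $P_*$ refer to Step 1. Let $N_j^*$ count the copies of the $j$th draw, and put
$$\varpi_j=N_j^*/(nN\rho_j),\qquad H_l=\sum\varpi_j\hat u_j^l.$$
Given Step 1, affine invariance shows that $T^*$ is the Student statistic of $n$ independent draws from the law with mass $\varpi_j/H_0$ at $\hat u_j$, centered at the mean of that law. By the argument above it is regular, with its own $\delta^*,\beta^*,\gamma^*$. If $\delta^*$ is not small, the bounds of Lemma 8.3 hold trivially.

Since $N\rho_j\ge\kappa$, we have $E_*\varpi_j=1/n$, $E_*\varpi_j^3\le Cn^{-3}$ and
$$\operatorname{var}_*\sum\varpi_jg_j\le Cn^{-2}\sum g_j^2$$
for any numbers $g_j$. So $e=|H_0-1|+|H_1|+|H_2-1|$ satisfies $E_*e^2\le C\hat\delta$, and $E_*H_3^2/n\le C\hat\delta$. The event $\Omega=\{e\le1/10\}$ has $P_*(\Omega^c)\le C\hat\delta$. On $\Omega$,
$$\delta^*\le CH_4/n,\qquad\beta^*\le Cn^{-1/2}\sum\varpi_j|\hat u_j|^3,\qquad\gamma^*=n^{-1/2}H_3+O(e^2+H_3^2/n+1/n).$$
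The Minkowski and Cauchy–Schwarz inequalities give
$$E_*(\delta^*;\Omega)\le C\hat\delta,\qquad E_*\{(\beta^*)^3;\Omega\}\le C\hat\beta^3,\qquad E_*(\gamma^*;\Omega)=\hat\gamma+O(\hat\delta).$$

Average Lemma 8.3(ii), with $b=\hat\beta$, over Step 1. The expansion is affine in $\gamma^*$, so the distribution function of $T^\circ$ given the sample is $\hat G+O(\hat\delta w^{10})$. Lemma 8.4(ii) proves (i).

For (ii), if the $g_j$ are bounded, then $\sum\varpi_jg_j$ is a mean of $N\ge n$ independent bounded variables with expectation $n^{-1}\sum g_j$. The argument that transferred (16) and (17) from $Q$ to $\hat Q$ therefore transfers them to the law with mass $\varpi_j/H_0$ at $n^{1/2}X_j$, on $\Omega$ and outside probability $o(1/n)$. Averaging Lemma 8.3(i) gives $\sup|F^*-\hat G|\le C/(an^{1/2})+C_a\hat\delta$. Conclude as in Theorem 4.1(ii). ∎

### 8.5 The examples

**Proof of Proposition 6.1.** The first claim follows from (2). For the second, let $J$ be the number of sampled ones, so that $T=(J-n/2)/\{(1-n/N)J\}^{1/2}$. Let $j_0$ be an integer nearest to $n/2+\Phi^{-1}(\alpha_1)(n/2)^{1/2}$, and let $t_0$ be the corresponding value of $T$. Stirling's formula gives $P(J=j_0)\ge c_0n^{-1/2}$ for some $c_0>0$.

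The number of sampled zeros is independent of $J$. Given $J=j_0$, we therefore have $R=O_p(1/n)$ and $\Gamma_\mu,\Gamma_\tau=O(1/n)$ in Section 8.3, and (13) holds with probability tending to one. By (10) and (14), $F^*(t_0-)=G(t_0)+o_p(n^{-1/2})$. Since $M/n\to\infty$, the same is true of the fraction of replicates below $t_0$.

Take $k_\pm=\lfloor(M+1)\{G(t_0)\pm c_0n^{-1/2}/8\}\rfloor$. Given $J=j_0$, with probability tending to one the limit covers $Y$ for $k_+$ but not for $k_-$. The coverage events increase with $k$, so their probabilities differ by at least $\{c_0-o(1)\}n^{-1/2}$. The nominal levels differ by $\{c_0/4+o(1)\}n^{-1/2}$. For large $n$, one of the two errors thus exceeds $c_0n^{-1/2}/3$. ∎

**Proof of Proposition 6.2.** Let $N=n^3$ and $\pi_i=n^{-2}$. Start with $y_i=i/N$ for $i\le N-n^2$, and $y_i=0$ otherwise. Then $V\sim n^5/3$, and (B1) and (B2) hold with $p=4$. A Riemann sum approximation to the characteristic function of the uniform law verifies (B5). By Section 8.3, Lemma 8.4(i) applies to both methods with $\varepsilon+u=O(1/n)$.

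Now replace $J=\lceil n^{3-p/2}\rceil$ of the zeros by $an^{-2}V^{1/2}$, where $a$ is a constant. This adds $O(1)$ to $N^{-1}\sum|y_i|^p$ and multiplies $V$ by $1+o(1)$. So the new population satisfies (B1), (B2) and (B5). Its total is larger by $sV^{1/2}$, where $s=aJn^{-2}$.

With probability at least $1-Jn^{-2}$, no altered unit is sampled, and the two populations produce the same confidence limit. The coverage for the new population is therefore at least
$$\mathcal C(s)-Jn^{-2}\ge\alpha+cs-C(n^{-1}+s^2)-Jn^{-2}.$$
Here $\int\phi g\ge c$ because $\int e^{0.9z^2}g\le C$, and $c,C$ do not depend on $a$. Choosing $a$ large proves the claim. ∎
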